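# The limits of Bayes minimaxity for superharmonic priors and densities in the Berger class

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the generalized Bayes estimator of a location vector in $\mathbb R^p$, $p\ge3$, under quadratic loss. The sampling density and the prior $\pi$ are spherically symmetric, and each coordinate has finite variance $\sigma^2$. For densities in the Berger class, $F/f\ge c>0$, Fourdrinier, Mezoued and Strawderman [8] derived minimaxity from an inequality $A\|\nabla\pi\|^2/\pi+\Delta\pi\le0$ whose coefficient $A$ is at least $\rho^2/2$, where $\rho=\sigma^2/c$. We show that $A=\rho/2$ suffices throughout the Berger class. When $F/f$ is nondecreasing, the least coefficient valid in all dimensions is $\rho/4+O(\log\rho)$ as $\rho\to\infty$. We then find the cost of taking $A=0$. For every such sampling density, in the Berger class or not, a spherically symmetric superharmonic prior gives a risk at most $5/4$ times the minimax risk. No smaller constant holds in all dimensions, even for mixtures of two normal distributions. Over densities with $\sigma^2/c\le\rho$, the worst risk ratio converges, as $p\to\infty$, to $1+(\rho-2)_+/(\sqrt\rho+\sqrt{\rho-1})^2$.

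**AMS subject classifications:** Primary 62C10, 62C20; secondary 31B05.

**Keywords and phrases:** Bayes estimators, minimaxity, Berger class, superharmonic priors, variance mixtures of normals, sharp constants.

**Contents**

1. Introduction
2. Model and bounds on generalized Bayes estimators
3. The optimal coefficient in the differential inequality
4. The case where the prior is only superharmonic
5. Examples proving Theorem 3.3
6. Examples completing Theorem 4.2
7. Concluding remarks

Appendix A: An estimate on spheres

## 1. Introduction

Suppose that we observe $X=\theta+Z$ in $\mathbb R^p$, $p\ge3$, where $Z$ has density $f(\|z\|^2)$ and $\sigma^2=E\|Z\|^2/p<\infty$. Under the loss $\|\delta-\theta\|^2$, the estimator $X$ is minimax, with risk $p\sigma^2$. Let $\delta_\pi$ be the generalized Bayes estimator for a spherically symmetric prior $\pi$. Put

$$F(t)=\frac12\int_t^\infty f(s)\,ds,\qquad c=\inf_t\frac{F(t)}{f(t)},\qquad \rho_f=\frac{\sigma^2}{c}.\tag{1.1}$$

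The Berger class [3] consists of the densities with $c>0$. One always has $\rho_f\ge1$, with equality for the normal distribution.

In the normal case, Stein [13] proved that superharmonic priors give minimax estimators. For variance mixtures of normals, minimax Bayes estimators were constructed by Maruyama [11] and by Fourdrinier, Kortbi and Strawderman [7]. Maruyama and Takemura [12] treated the prior $\|\theta\|^{2-p}$ for more general densities. Fourdrinier and Strawderman [10] covered superharmonic priors with a nondecreasing Laplacian. They assumed that $f'/f$ is nondecreasing, together with an integral condition which amounts to $\rho_f\le2$.

Fourdrinier, Mezoued and Strawderman [8] removed the restriction on $\rho_f$ by strengthening superharmonicity to

$$A\,\frac{\|\nabla\pi\|^2}{\pi}+\Delta\pi\le0.\tag{1.2}$$

When $F/f$ is nonincreasing, their coefficient is $A=F^2(0)/(2c^2f^2(0))$. When $F/f$ is nondecreasing, it is $A=d^2/(2c^2)$, where $d^2=E[(F/f)^2(\|Z\|^2)]$, and a superharmonic function must also lie between $A\|\nabla\pi\|^2/\pi$ and $-\Delta\pi$. Since $F/f$ has mean $\sigma^2$, both coefficients are at least $\rho_f^2/2$. Their sequel [9] concerns power priors.

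These are all sufficient conditions. We know of no published lower bound on the coefficient that (1.2) requires, and of no sharp bound on the risk when its first term is omitted. This paper gives both.

For the first question, let $A^*(\rho)$ be the infimum of the $A\ge0$ such that (1.2) implies minimaxity in every dimension $p\ge3$, for every density with $F/f$ nondecreasing and $\rho_f\le\rho$. We prove that, for all sufficiently large $\rho$,

$$\frac\rho4-960\log\rho\ \le\ A^*(\rho)\ \le\ \frac\rho4+12.\tag{1.3}$$

The upper bound holds for every $\rho\ge1$. The examples giving the lower bound satisfy every hypothesis of Corollary 4.1 of [8] other than the value of the coefficient. Without monotonicity of $F/f$, we show that $A=\rho_f/2$ suffices.

For the second question, we prove that every spherically symmetric superharmonic prior satisfies

$$\sup_\theta E_\theta\|\delta_\pi(X)-\theta\|^2\le\frac54\,p\sigma^2,\tag{1.4}$$

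with no condition on $f$ beyond finite variance. For comparison, the proof of Lemma A.1 of [8], combined with Inequality (1.6) there, gives the constant $2$. We show that $5/4$ is the best constant independent of $p$. We also compute the limit, as $p\to\infty$, of the best constant under the restriction $\rho_f\le\rho$. It exceeds $1$ exactly when $\rho>2$, and the examples show that the threshold $2$ in [10] cannot be raised uniformly in $p$.

Section 2 collects the basic bounds. Sections 3 and 4 state the main theorems and prove the upper bounds, and Sections 5 and 6 construct the matching examples. Section 7 lists what remains open. A technical lemma is deferred to the Appendix.

## 2. Model and bounds on generalized Bayes estimators

Throughout,

$$n=p-2,\qquad a=n/p,\qquad \mu=p\sigma^2,\qquad Z=RU,\qquad V=R^2,$$

where $U$ is uniform on the unit sphere and independent of $R=\|Z\|$. For a vector $z$, we abbreviate $f(\|z\|^2)$ and $F(\|z\|^2)$ to $f(z)$ and $F(z)$.

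Let $\mathcal S_rh(x)$ and $\mathcal B_rh(x)$ be the averages of $h$ over the sphere and the ball with center $x$ and radius $r$. The divergence theorem and Fubini's theorem give the familiar formulas (see [4, 5])

$$E[rU\,h(x+rU)]=\frac{r^2}{p}\,\mathcal B_r\nabla h(x),\qquad F*h(x)=E\Big[\frac{R^2}{p}\,\mathcal B_Rh(x)\Big].\tag{2.1}$$

In particular, $F/\sigma^2$ is a probability density.

For $A\ge0$, let $\mathcal P_A$ be the set of positive, spherically symmetric, superharmonic functions $\pi\not\equiv\infty$ that satisfy (1.2) in the sense of measures. Thus $\mathcal P_0$ contains all spherically symmetric superharmonic priors. We write

$$\gamma=\frac1{1+A},\qquad u=\frac{\|\nabla\pi\|^2}{\pi},\qquad \nu=-\Delta\pi.$$

We use standard potential theory [1], notably Newton's formula $\mathcal S_r\|\cdot\|^{-n}(x)=\max(r,\|x\|)^{-n}$ and the fact that $\mathcal S_r\pi(x)$ is nonincreasing in $r$.

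The marginals $m=f*\pi\le\pi$ and $M=F*\pi\le\sigma^2\pi$ belong to $\mathcal P_0$. By the Riesz representation, their Laplacians are the locally integrable functions $-f*\nu$ and $-F*\nu$. Being radial, they therefore have locally absolutely continuous radial derivatives away from the origin. As in [8, 10],

$$\delta_\pi(x)=x+g(x),\qquad g(x)=\frac{E[Z\,\pi(x+Z)]}{m(x)}=\frac{\nabla M(x)}{m(x)}.\tag{2.2}$$

We denote the risk difference by $D(\theta)=E_\theta\|\delta_\pi(X)-\theta\|^2-\mu$. Minimaxity means that $D\le0$.

**Lemma 2.1.** *If $\pi\in\mathcal P_A$, then $\pi(x)$ and $m(x)$ are nonincreasing in $\|x\|$, while $\|x\|^{\gamma n}\pi(x)$ and $\|x\|^{\gamma n}m(x)$ are nondecreasing.*

*Proof.* Write $\pi(x)=Q(\|x\|^{-n})$. Away from the origin, (1.2) reads $AQ'^2/Q+Q''\le0$, so $Q^{1+A}$ is concave on $(0,\infty)$. A positive concave function there is nondecreasing, and its ratio to the argument is nonincreasing. This proves the claims for $\pi$. Since $m\in\mathcal P_0$, it also shows that $m$ is nonincreasing. Finally, for $\lambda>1$,

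$$\lambda^{\gamma n}\mathcal S_R\pi(\lambda x)\ge\lambda^{\gamma n}\mathcal S_{\lambda R}\pi(\lambda x)\ge\mathcal S_R\pi(x),$$

and we take expectations over $R$. □

**Lemma 2.2.** *If $\pi\in\mathcal P_0$, then $g(x)=-\phi(s)\,x/s$, where $s=\|x\|^2$ and*

$$0\le\phi(s)\le a\,E\min(V,s).\tag{2.3}$$

*In particular, $\|g\|^2\le a^2\mu$.*

*Proof.* Since $M$ is radial and nonincreasing, $g$ has the stated form with $\phi\ge0$.

Let $H=\|\cdot\|^{-n}$ and fix $r\ne\|x\|$. Newton's formula gives

$$\mathcal S_rH(x)=\max(r^2,s)^{-n/2},\qquad \mathcal B_r\nabla H(x)=-n\,x\max(r^2,s)^{-p/2}.$$

By (2.1), when the law of $U$ is reweighted by $H(x+rU)$, the mean of $-rU\cdot x$ is $a\min(r^2,s)$. By Lemma 2.1, $(\pi/H)(x+rU)$ is nondecreasing in $U\cdot x$. The covariance inequality then yields

$$E[-rU\cdot x\ \pi(x+rU)]\le a\min(r^2,s)\,\mathcal S_r\pi(x).$$

On the right, $\min(r^2,s)$ is nondecreasing in $r$ and $\mathcal S_r\pi(x)$ is nonincreasing. Taking $r=R$ and applying the covariance inequality again proves (2.3). Thus $\phi\le a\min(\mu,s)$, and $\|g\|^2=\phi^2/s\le a^2\mu$. □

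**Lemma 2.3.** *If $\pi\in\mathcal P_A$, then $\operatorname{div}g\le0$ almost everywhere and*

$$D(\theta)=E_\theta\|g(X)\|^2+2\int F(z)\operatorname{div}g(\theta+z)\,dz.\tag{2.4}$$

*If $A>0$, then*

$$D(\theta)\le E_\theta\|g(X)\|^2-2AT,\qquad T=\iint F(z)F(z')\,\frac{u(\theta+z+z')}{m(\theta+z)}\,dz\,dz'<\infty.\tag{2.5}$$

*Proof.* Both marginals are radially nonincreasing, so $\nabla M\cdot\nabla m\ge0$. This is Inequality (1.6) of [8]. Hence

$$-\operatorname{div}g=\frac{F*\nu}{m}+\frac{\nabla M\cdot\nabla m}{m^2}\ge\frac{F*\nu}{m}\ge0.\tag{2.6}$$

For $r\ne\|\theta\|$, the divergence theorem gives

$$E[rU\cdot g(\theta+rU)]=\frac{r^2}p\,\mathcal B_r\operatorname{div}g(\theta).$$

If the ball contains the origin, first remove a small ball around the origin. One may then pass to the limit, because $g$ is bounded and its divergence has constant sign.

Integrating over $r=R$ and using (2.1) shows that the integral in (2.4) equals the finite quantity $E[Z\cdot g(X)]$. This proves (2.4). Inequality (2.5) follows from (2.6) and $\nu\ge Au$. □

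## 3. The optimal coefficient in the differential inequality

We begin with a linear coefficient that is valid in the whole Berger class.

**Theorem 3.1.** *Let $f$ be in the Berger class, with $\sigma^2<\infty$. If $\pi\in\mathcal P_A$ and $A\ge\rho_f/2$, then $\delta_\pi$ is minimax.*

*Proof.* Fix $x\ne0$ and $r\ne\|x\|$. Since $u$ is locally integrable, $\sqrt\pi\in W^{1,2}_{loc}$. Let $h$ be harmonic in the ball with center $x$ and radius $r$, with boundary values $\sqrt\pi$.

Dirichlet's principle gives $4\,\mathcal B_r\|\nabla h\|^2(x)\le\mathcal B_ru(x)$. Subharmonicity of $h^2$ gives $\mathcal B_rh^2(x)\le\mathcal S_r\pi(x)$. Applying (2.1) to $h^2$, and then the Cauchy–Schwarz inequality, we get

$$\big\|E[rU\pi(x+rU)]\big\|\le\frac{r^2}{p}\,\big(\mathcal S_r\pi(x)\big)^{1/2}\big(\mathcal B_ru(x)\big)^{1/2}.$$

Now average over $r=R$. The Cauchy–Schwarz and covariance inequalities give

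$$\|\nabla M(x)\|^2\le E\Big[\frac{R^2}p\,\mathcal S_R\pi(x)\Big]\,F*u(x)\le\sigma^2m(x)\,F*u(x).$$

Since $f\le F/c$, it follows that $E_\theta\|g(X)\|^2\le\rho_fT$. By (2.5), $D(\theta)\le0$. □

Since $\rho_f\ge1$, this contains the minimaxity conclusions of Theorems 3.1 and 4.1 of [8]. It requires neither unimodality, nor monotonicity of $F/f$, nor an auxiliary superharmonic function.

When $F/f$ is nondecreasing, a further factor $2$ can be gained for large $\rho_f$. The integral $T$ runs over two-step paths, and the ratio $f/F$ gives more weight to paths whose first step is short. We pair each such path with one in which the lengths of the steps are exchanged.

For constant $m$, this gain is related to the maximal correlation inequality of Dembo, Kagan and Shepp [6]. To handle the weight $1/m$, we combine the exchange of steps with a reflection, as in two-point symmetrization [2].

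**Theorem 3.2.** *Let $f>0$ be in the Berger class, with $\sigma^2<\infty$ and $F/f$ nondecreasing. If $\pi\in\mathcal P_A$ and $A\ge\rho_f/4+12$, then $\delta_\pi$ is minimax.*

*Proof.* Write $\rho=\rho_f$. If $A<23$, then $\rho<44$, so $A\ge\rho/2$ and Theorem 3.1 applies. We may therefore assume $\gamma\le1/24$.

Fix $\theta$. Under $E^*$, let $z$ and $z'$ be independent with density $F/\sigma^2$, and put

$$x=\theta+z,\qquad\theta'=x+z',\qquad L=\sigma^2\frac{f(z)}{F(z)},\qquad L'=\sigma^2\frac{f(z')}{F(z')}.$$

The variable $L$ is nonincreasing in $\|z\|$, has mean $1$, and lies in $(0,\rho]$. We have

$$E_\theta\|g(X)\|^2=E^*\big[L\|g(x)\|^2\big],\qquad T=\sigma^4E^*\Big[\frac{u(\theta')}{m(x)}\Big].$$

Also $E^*[L'\pi(\theta')\mid z]=m(x)$, and the covariance inequality in $\|z'\|$ gives $E^*[\pi(\theta')\mid z]\le m(x)$. Thus

$$E^*[(L+L')\pi(\theta')\mid z]\le(\rho+1)\,m(x).\tag{3.1}$$

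*Pairing the paths.* Define $\bar x$ as follows.

- If $\|\theta'\|<\|\theta\|$, let $\bar x=\theta+\theta'-x=\theta+z'$.
- If $\|\theta'\|\ge\|\theta\|$, let $\bar x$ be the mirror image of $x$ in the hyperplane of points equidistant from $\theta$ and $\theta'$.

For fixed $\theta'\neq\theta$, the map $x\mapsto\bar x$ is an isometric involution that exchanges the distances to $\theta$ and $\theta'$. It therefore preserves the law of $(x,\theta')$ and exchanges $L$ and $L'$.

Let $\Omega=\max\{1,m(\bar x)/m(x)\}$ if $\|z\|<\|z'\|$, and let $\Omega=1$ otherwise. We claim that

$$\Omega\le\max(1,\xi_x\xi_\theta)^\gamma,\qquad\text{where }\ \xi_y=\Big(\frac{\|y\|}{\|y+z'\|}\Big)^n.\tag{3.2}$$

It is enough to consider $\|z\|<\|z'\|$. In the case of the mirror image, $x$ and the origin both lie on the same side of the hyperplane as $\theta$. Hence $\|\bar x\|\ge\|x\|$ and $\Omega=1$. In the other case, $\|\theta\|>\|\theta'\|$ gives $(\|x\|/\|\bar x\|)^n\le\xi_x\xi_\theta$, and (3.2) follows from Lemma 2.1.

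*A weighted bound on $g$.* Apply Lemma A.1 conditionally on $z$ and $\|z'\|$. Together with (3.1) and (3.2), it gives

$$E^*[(L+L')\,\Omega\,\pi(\theta')\mid z]\le K\,m(x),\qquad K=(1+10\gamma)(\rho+1).$$

By (2.1), $\nabla M(x)=\sigma^2E^*[\nabla\pi(\theta')\mid z]$. The Cauchy–Schwarz inequality therefore yields

$$\|g(x)\|^2\le\frac{K\sigma^4}{m(x)}\,E^*\Big[\frac{u(\theta')}{(L+L')\,\Omega}\ \Big|\ z\Big].$$

Consequently,

$$E_\theta\|g(X)\|^2\le K\sigma^4E^*[u(\theta')\,C],\qquad C=\frac{L}{L+L'}\,\frac1{\Omega\,m(x)}.\tag{3.3}$$

*Symmetrization.* Let $\bar C$ be the value of $C$ on the paired path. If $\|z\|<\|z'\|$, then $L\ge L'$, so

$$C+\bar C=\frac{L}{L+L'}\min\Big\{\frac1{m(x)},\frac1{m(\bar x)}\Big\}+\frac{L'}{L+L'}\,\frac1{m(\bar x)}\le\frac12\Big(\frac1{m(x)}+\frac1{m(\bar x)}\Big).$$

The two outer expressions are invariant under the pairing, so the inequality between them holds almost surely. Multiplying it by $u(\theta')$ and taking expectations gives $\sigma^4E^*[u(\theta')C]\le T/2$.

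By (2.5) and (3.3), $D(\theta)\le(K/2-2A)\,T$. Finally, $\gamma(\rho+1)/4\le1$, so $K/4\le(\rho+1)/4+10\le A$. □

The constant $1/4$ cannot be lowered. The next theorem is proved in Section 5.

**Theorem 3.3.** *Let $\rho$ be sufficiently large, and set $A=\rho/4-960\log\rho$. For all sufficiently large $p$, depending on $\rho$, there are*

- *a mixture $f$ of two centered spherical normal densities, with $F/f$ nondecreasing and $\rho_f\le d/c\le\rho$, and*
- *a prior $\pi\in\mathcal P_A$ whose Laplacian is subharmonic,*

*such that $\delta_\pi$ is not minimax.*

Theorems 3.2 and 3.3 give (1.3). Since $\sigma^2\le d$, they give the same bounds if $A^*(\rho)$ is defined using the restriction $d/c\le\rho$. In the notation of [8], the coefficient $d^2/(2c^2)$ can thus be reduced to $(1+o(1))\,d/(4c)$ as $d/c\to\infty$, and no further uniformly in $p$.

## 4. The case where the prior is only superharmonic

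We now take $A=0$.

**Theorem 4.1.** *For every $p\ge3$, every spherically symmetric density with $\sigma^2<\infty$, and every $\pi\in\mathcal P_0$,*

$$\sup_\theta E_\theta\|\delta_\pi(X)-\theta\|^2\le\frac54\,p\sigma^2.$$

*Proof.* For $p=3,4$, Lemmas 2.2 and 2.3 give $D\le a^2\mu\le\mu/4$.

Let $p\ge5$, and put $t=\|\theta\|^2$ and $S=\|X\|^2$. Since $2Z\cdot X=S+V-t$,

$$\|\delta_\pi(X)-\theta\|^2-\|Z\|^2=\frac{\phi(S)\,\{\phi(S)+t-V-S\}}{S}.\tag{4.1}$$

Let $J(s)=E(s-V)_+=s-E\min(V,s)$. This function is nonnegative, nondecreasing and $1$-Lipschitz. By Lemma 2.2, $0\le\phi(S)\le a\mu$ and $\phi(S)\le a(S-J(S))$. Therefore

$$\frac{D(\theta)}\mu\le a\,E\,\frac{\{t-V-aJ(S)-(1-a)S\}_+}{S}.\tag{4.2}$$

The right side vanishes for $t=0$, so assume $t>0$. Using $J(S)\ge J(t)-(t-S)_+$, we have

$$a\{t-V-J(S)\}+(1-a)(t-V-S)\le a\{t-V-J(t)\}+(t-S)_+.$$

Superharmonicity of $\|x\|^{-2}$ gives $E[1/S\mid V]\le1/t$. Hence

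$$\frac{D(\theta)}\mu\le\frac{a^2}t\,E\{t-V-J(t)\}_++a\,E\,\frac{(t-S)_+}S.\tag{4.3}$$

The variable $Y=(t-V)_+$ lies in $[0,t]$ and has mean $J(t)$. By convexity, the first expectation in (4.3) satisfies

$$E\{Y-J(t)\}_+\le\frac{J(t)\{t-J(t)\}}t\le\frac t4.$$

For the second, take $\theta=\sqrt t\,e_1$. Then

$$S=t+V+2\sqrt{tV}\,U_1\ge t(1-U_1^2),\tag{4.4}$$

and $S<t$ requires $U_1<0$. Since $U_1^2$ has the beta distribution with parameters $1/2$ and $(p-1)/2$,

$$E\,\frac{(t-S)_+}S\le\frac12\,E\,\frac{U_1^2}{1-U_1^2}=\frac1{2(p-3)}.$$

Thus $D(\theta)/\mu\le a^2/4+a/\{2(p-3)\}$. This bound is at most $1/4$ exactly when $p^2-6p+6\ge0$, which holds for $p\ge5$. □

For $\rho\ge1$, let $K_p(\rho)$ be the supremum of $E_\theta\|\delta_\pi(X)-\theta\|^2/(p\sigma^2)$ over $\theta\in\mathbb R^p$, over $\pi\in\mathcal P_0$, and over densities with $\rho_f\le\rho$. Define

$$\Psi(\rho)=\frac{(\rho-2)_+}{(\sqrt\rho+\sqrt{\rho-1})^2}.$$

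With $y=\sqrt{1-1/\rho}$, this is the positive part of $2\{y/(1+y)\}^2-(1+y)^{-2}$. So $\Psi$ is continuous and nondecreasing, with limit $1/4$ at infinity.

**Theorem 4.2.** *For every $\rho\ge1$,*

$$\lim_{p\to\infty}K_p(\rho)=1+\Psi(\rho).$$

*The limit is unchanged if the densities are restricted to mixtures of two normals, and the priors to smooth bounded members of $\mathcal P_0$ whose Laplacian is nondecreasing in $\|\theta\|$. In particular, $5/4$ is the least constant for which Theorem 4.1 holds in all dimensions.*

*Proof of the upper bound.* Fix $\rho'>\rho$ and set $b=\mu/\rho'$. The $o(1)$ terms below are uniform in $f$, $\pi$ and $\theta$.

Let $c_0=\sigma^2/\rho$. Since $F\ge c_0f$ and $F'=-f/2$, the function $F(s)e^{s/(2c_0)}$ is nondecreasing. Under the density $F/\sigma^2$, the squared norm is therefore stochastically larger than $c_0\chi_p^2$. As $f\le\rho F/\sigma^2$,

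$$P(V<b)\le\rho\,P(\chi_p^2<p\rho/\rho')=o(1).\tag{4.5}$$

We may again assume $t>0$. Since $J(S)\le S$, (4.2) implies

$$\frac{D(\theta)}\mu\le E\,\frac{\{t-V-J(S)\}_+}S.$$

Only the event $V<t$ contributes. Put $S_0=t+V$ and $B=\{t-V-J(S_0)\}_+\le S_0$. On that event, the Lipschitz property of $J$ and (4.4) give

$$\frac{\{t-V-J(S)\}_+}S\le\frac B{S_0}+\frac{2|S-S_0|}S\le\frac B{S_0}+\frac{4|U_1|}{1-U_1^2}.$$

The last term has expectation $O(p^{-1/2})$. With (4.5), we obtain

$$\frac{D(\theta)}\mu\le E\Big[\frac B{S_0};\,V\ge b\Big]+o(1).$$

Let $Y=(t+b-V)_+$, $j=EY=J(t+b)$ and $\lambda=t+b-j$. Note that $\lambda=E\min(V,t+b)\le\mu$. On the event $V\ge b$, we have $S_0\ge t+b$ and $Y\le t$, so that

$$B\le(Y-b-j)_+\le\frac Yt\,(t-b-j)_+=\frac Yt\,(\lambda-2b)_+.$$

It follows that

$$E\Big[\frac B{S_0};\,V\ge b\Big]\le\frac{j\,(\lambda-2b)_+}{t(t+b)}.$$

This is zero if $\lambda\le2b$. Otherwise, the Cauchy–Schwarz inequality gives

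$$t(t+b)=(j+\lambda-b)(\lambda+j)\ge j\,\big(\sqrt\lambda+\sqrt{\lambda-b}\big)^2,$$

so the bound is at most $\Psi(\lambda/b)\le\Psi(\rho')$. Let $p\to\infty$, and then $\rho'\downarrow\rho$. □

The lower bound is proved in Section 6.

## 5. Examples proving Theorem 3.3

Put

$$\kappa=1/\rho,\qquad v=192\log\rho,\qquad A=\rho/4-5v.$$

Take $\rho$ large enough that $A\ge\rho/8$, $v\ge64$ and $\kappa\le1/9$. These quantities stay fixed as $p\to\infty$.

### 5.1. Sampling densities

Let $Z=\sqrt W\,N$, where $N$ is standard normal in $\mathbb R^p$ and $W$ is independent of $N$, with

$$P(W=\kappa v)=\kappa,\qquad P(W=v)=1-\kappa.$$

If $\varphi_s$ denotes the $N(0,sI)$ density, then $f=E\varphi_W$ and $F=E[W\varphi_W]$. Thus $F/f$ is the conditional mean of $W$ given $Z$. As for any variance mixture, it is nondecreasing in $\|Z\|$. It lies in $[\kappa v,v]$, so $\rho_f\le d/c\le\rho$.

### 5.2. Prior densities

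Take

$$\pi(\theta)=A+2\log\Big\{1+\Big(\frac n{\|\theta\|}\Big)^{n/2}\Big\}.\tag{5.1}$$

In terms of $y(\theta)=n\log(\|\theta\|/n)$, this is $A+\ell(y)$, where $\ell(y)=2\log(1+e^{-y/2})$. Let

$$w=-\ell'=\frac1{1+e^{y/2}},\qquad q=w+w'=\frac{w(1+w)}2.$$

Since $\|\nabla y\|^2=\Delta y=n^2/\|\theta\|^2$,

$$\nabla\pi=-\frac{n\,w\,\theta}{\|\theta\|^2},\qquad-\Delta\pi=\frac{n^2q}{\|\theta\|^2}.\tag{5.2}$$

The prior belongs to $W^{2,1}_{loc}$, and outside any ball about the origin it is smooth and bounded with bounded derivatives. It therefore has the regularity assumed in [8]. Since $q\ge w^2$ and $\pi\ge A$, we have $\pi\in\mathcal P_A$.

To check that $\Delta\pi$ is subharmonic, put $\epsilon=2/n$. Then $-\Delta\pi=e^{-\epsilon y}q$, and away from the origin its Laplacian has the sign of

$$q''+(1-2\epsilon)q'-\epsilon(1-\epsilon)q.$$

Direct differentiation gives

$$q'=-\tfrac14\,w(1-w)(1+2w)\le0,\qquad q''+\tfrac12q'=-\tfrac34\,w^3(1-w)\le0.$$

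The sign is therefore negative for $p\ge10$, where $1-2\epsilon\ge1/2$. Since $-\Delta\pi$ tends to $+\infty$ at the origin, it is superharmonic on all of $\mathbb R^p$.

### 5.3. The risk

Choose $\theta_p$ on the positive first axis with $y(\theta_p)=-3v/4$. Let $(W',Z')$ be an independent copy of $(W,Z)$, and set $X=\theta_p+Z$ and $X'=X+Z'$.

*Limits.* We have $\|\theta_p\|/n\to1$. Conditionally on $W$ and $W'$, with $s=W+W'$,

$$\frac{\|X'\|^2}{\|\theta_p\|^2}=1+\frac{2\sqrt s\,\zeta+s+o_P(1)}n,$$

where $\zeta$ is standard normal. So $y(X')$ converges in distribution to

$$Y_s=-\frac{3v}4+\frac s2+\sqrt s\,\zeta.$$

The variables $n/\|X\|$, $n/\|X'\|$ and $nX'_1/\|X'\|^2$ tend to $1$ in probability. They are bounded in $L^4$, because $\|x\|^{-4}$ is superharmonic for $p\ge6$. The variable $\ell(y(X'))$ is also bounded in $L^4$. Indeed, $\ell^4$ is at most a constant times $1+e^{-y}$, and $Ee^{-y(X')}\le e^{3v/4}$ by Newton's formula. These bounds justify the limits of expectations below.

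Put $G(s)=Ew(Y_s)$. From $w(y)\le e^{-y/8}$ and $1-w(y)\le e^{y/8}$, we get

$$G(2v)\le e^{-v/64}=\kappa^3,\qquad1-G((1+\kappa)v)\le e^{-(3-9\kappa)v/128}\le\kappa^3.\tag{5.3}$$

*The divergence term.* The integral in (2.4) equals $E[W\operatorname{div}g(X)]$. We have $m\ge A$, and by (5.2),

$$\|\nabla m(x)\|\le n\,E\|x+Z'\|^{-1}\le n/\|x\|.$$

Using $M(x)=E[W'\pi(x+Z')]$ and $q\le w$ in the equality in (2.6), we obtain

$$-\operatorname{div}g(X)\le\frac1A\,E\Big[W'\,w(y(X'))\,\frac n{\|X'\|}\Big(\frac n{\|X'\|}+\frac n{A\|X\|}\Big)\ \Big|\ X,W\Big].$$

The event that $W$ or $W'$ equals $\kappa v$ contributes at most $2\kappa^2v^2$ to $E[WW']$. With (5.3), this gives

$$\limsup_{p\to\infty}E[-W\operatorname{div}g(X)]\le\frac{A+1}{A^2}\,E[WW'G(W+W')]\le\frac{A+1}{A^2}\,v^2(2\kappa^2+\kappa^3).\tag{5.4}$$

*The quadratic term.* Let $E_-$ denote expectation given $W=\kappa v$. By the Cauchy–Schwarz inequality,

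$$E\|g(X)\|^2\ge\kappa\,\frac{\{E_-[-e_1\cdot\nabla M(X)]\}^2}{E_-[m^2(X)]}.$$

By (5.2) and (5.3),

$$E_-[-e_1\cdot\nabla M(X)]\longrightarrow E[W'G(\kappa v+W')]\ge(1-\kappa)(1-\kappa^3)\,v.$$

Also $\ell(y)\le2+\max(-y,0)$. The inequalities of Jensen and Minkowski then give

$$\limsup_{p\to\infty}\{E_-[m^2(X)]\}^{1/2}\le A+2+\frac{3v}4+\sqrt{2v}\le A+v.$$

*Conclusion.* Combining these bounds with (2.4) and (5.4),

$$\liminf_{p\to\infty}D(\theta_p)\ge\frac{\kappa v^2}{A^2}\Big[\frac{(1-\kappa)^2(1-\kappa^3)^2}{(1+v/A)^2}-2(A+1)(2\kappa+\kappa^2)\Big].$$

Since $A\ge\rho/8$, the fraction in brackets is at least $1-3\kappa-16v\kappa$. Since $4A\kappa=1-20v\kappa$, the term subtracted from it is at most $1-20v\kappa+5\kappa$. The bracket is therefore at least $(4v-8)\kappa>0$. Hence $D(\theta_p)>0$ for all large $p$, which proves Theorem 3.3. □

## 6. Examples completing Theorem 4.2

### 6.1. Sampling densities

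Fix a positive random variable $W$ with $EW<\infty$, and let $Z=\sqrt{W/p}\,N$, with $N$ standard normal and independent of $W$. Then

$$\mu=EW,\qquad c\ge\frac{\operatorname{ess\,inf}W}p,\qquad\rho_f\le\frac{EW}{\operatorname{ess\,inf}W}.$$

### 6.2. Prior densities

For $\tau>0$, let

$$\pi(\theta)=\tau^{-n/2}+E\|\theta+N'/p\|^{-n},\tag{6.1}$$

where $N'$ is another independent standard normal vector. This is a constant plus a smoothed version of the harmonic prior, whose Bayes estimator was computed in [12]. It is smooth and bounded. Its Laplacian is a negative multiple of a centered normal density, and so is nonpositive and nondecreasing in $\|\theta\|$.

In high dimension, the constant switches the shrinkage off abruptly when $\|X\|^2$ exceeds $\tau$.

**Proposition 6.1.** *Let $\|\theta_p\|^2=t>0$. Assume that, almost surely, $t+W$ is neither $\tau$ nor an atom of the law of $W$. With $h(s)=E[W\mid W<s]$, the prior (6.1) satisfies*

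$$\lim_{p\to\infty}D(\theta_p)=E\Big[\frac{h(t+W)\,\{h(t+W)-2W\}}{t+W};\ t+W<\tau\Big].\tag{6.2}$$

*Proof.* Put $\widetilde V=\|Z+N'/p\|^2$, which tends to $W$ in probability. For $s=\|x\|^2$, Newton's formula gives

$$m(x)=\tau^{-n/2}+E\max(s,\widetilde V)^{-n/2},\qquad\nabla M(x)=-a\,x\,s^{-p/2}\,E[W;\widetilde V<s].$$

Hence

$$\phi(s)=\frac{a\,E[W;\widetilde V<s]}{(s/\tau)^{n/2}+E\min(1,s/\widetilde V)^{n/2}}.$$

Suppose that $s_p\to s>\operatorname{ess\,inf}W$, where $s$ is neither $\tau$ nor an atom of the law of $W$. Then $\phi(s_p)\to h(s)\mathbf 1_{\{s<\tau\}}$.

Since $(S,V)\to(t+W,W)$ in probability, the loss difference (4.1) converges in probability to the integrand in (6.2). By Lemma 2.2, its absolute value is at most $\mu+2\sqrt{\mu V}$, which is bounded in $L^2$. The expectations therefore converge. □

**Example 1: the lower bound in Theorem 4.2.** For $\rho\le2$, the flat prior attains the ratio $1$. For $\rho>2$, let

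$$\omega=\rho+\sqrt{\rho(\rho-1)},\qquad P(W=1)=\frac{\omega-\rho}{\omega-1}=1-P(W=\omega).$$

Then $EW=\rho$ and $\rho_f\le\rho$. Choose $t$ and $\tau$ with $\omega<t+1<\tau<t+\omega$. Only $W=1$ contributes to (6.2), and $h(t+1)=\rho$. Thus

$$\lim_{p\to\infty}\frac{D(\theta_p)}\mu=\frac{\omega-\rho}{\omega-1}\cdot\frac{\rho-2}{t+1}.$$

As $t+1\downarrow\omega$, this tends to

$$\frac{(\omega-\rho)(\rho-2)}{\omega(\omega-1)}=\Psi(\rho).$$

This completes the proof of Theorem 4.2. □

The limit $\rho\to\infty$ explains the constant $5/4$. After rescaling, $\|\theta\|=1$, and the squared error of $X$ is close to $0$ or to $1$ with equal probabilities. When $X$ is accurate, the Bayes estimator shrinks it halfway to the origin and incurs loss $1/4$. When $X$ is inaccurate, the estimator leaves it unchanged. The risk rises from $1/2$ to $5/8$.

**Example 2: Student distributions.** Suppose that $\operatorname{ess\,inf}W<EW/2$, and choose $b$ strictly between these numbers and not an atom. Take $t$ so large that $h(t)>2b$, avoiding the countably many differences of atoms, and let $\tau=t+b$. Since $h$ is nondecreasing, the integrand in (6.2) is positive on $\{W<b\}$, so the limit is positive.

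This applies to every inverse gamma law with finite mean. Hence, for the multivariate Student distribution with any fixed number of degrees of freedom greater than $2$, and in all sufficiently high dimensions, some smooth, bounded, spherically symmetric superharmonic prior has a Bayes estimator that is not minimax.

## 7. Concluding remarks

The gradient term in (1.2) is needed, and no fixed coefficient works for all densities and dimensions. For nondecreasing $F/f$, the best dimension-free coefficient grows like $\sigma^2/(4c)$, whereas the coefficient in [8] grows at least quadratically in $\sigma^2/c$. Omitting the term increases the maximum risk by at most one quarter of the minimax risk, and this bound is sharp over all dimensions.

Several questions remain open. Our counterexamples are high-dimensional, and we have not found the best constants for a fixed $p$. They all have nondecreasing $F/f$, so they give no lower bound for the nonincreasing case. For the whole Berger class, Theorems 3.1 and 3.3 place the optimal coefficient between $\rho/4-O(\log\rho)$ and $\rho/2$. The lower bound in (1.3) is informative only for large $\rho$, although Example 1 shows that $A=0$ already fails for every $\rho>2$. Finally, all our upper bounds use the spherical symmetry of the prior.

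## Appendix A: An estimate on spheres

The following lemma controls the factor $\Omega$ in the proof of Theorem 3.2.

**Lemma A.1.** *Let $\pi\in\mathcal P_A$, with $\gamma=1/(1+A)\le1/24$. Fix $x\ne0$, $\theta\in\mathbb R^p$ and $r>0$, and put $\xi_y=(\|y\|/\|y+rU\|)^n$. Then*

$$E\big[\pi(x+rU)\max(1,\xi_x\xi_\theta)^\gamma\big]\le(1+10\gamma)\,E\,\pi(x+rU).$$

*Proof.* Let $Q=(1+r^2/\|x\|^2)^{n/2}$. On the event $U\cdot x\le0$, we have $\|x+rU\|^2\le\|x\|^2+r^2$. Lemma 2.1 therefore gives

$$E\,\pi(x+rU)\ge\tfrac12\,\pi(x)\,Q^{-\gamma}.\tag{A.1}$$

Next we show that

$$E\,\xi_x^{1/2}\le Q^{-1/12}.\tag{A.2}$$

Put $k(r)=\mathcal S_r\|\cdot\|^{-n/2}(x)$, which is nonincreasing in $r$. Since $\Delta\|y\|^{-n/2}=-(n^2/4)\|y\|^{-n/2-2}$, the divergence theorem gives, for $r\ne\|x\|$,

$$-k'(r)=\frac{n^2r}{4p}\,\mathcal B_r\|\cdot\|^{-n/2-2}(x)\ge\frac{n^2r}{4p}\,\frac{\mathcal B_r\|\cdot\|^{-n/2}(x)}{\mathcal B_r\|\cdot\|^2(x)}\ge\frac{n^2r}{4p}\,\frac{k(r)}{\|x\|^2+r^2}.$$

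The first inequality is the covariance inequality. The second uses the monotonicity of $k$ and the bound $\mathcal B_r\|\cdot\|^2(x)\le\|x\|^2+r^2$. Integration gives $k(r)/k(0)\le Q^{-n/(4p)}$, and (A.2) follows because $n/p\ge1/3$.

By concavity of $s\mapsto s^{4\gamma}$, and by Lemma 2.1,

$$\max(1,\xi_x\xi_\theta)^\gamma-1\le4\gamma\,(\xi_x\xi_\theta)^{1/4},\qquad\pi(x+rU)\le\pi(x)(1+\xi_x)^{1/4}.$$

Newton's formula gives $E\xi_x\le1$ and $E\xi_\theta\le1$. By Hölder's inequality and (A.2),

$$\begin{aligned}E\big[\pi(x+rU)\{\max(1,\xi_x\xi_\theta)^\gamma-1\}\big]&\le4\gamma\,\pi(x)\,\{E(1+\xi_x)\}^{1/4}\{E\xi_x^{1/2}\}^{1/2}\{E\xi_\theta\}^{1/4}\\&\le4\cdot2^{1/4}\,\gamma\,\pi(x)\,Q^{-1/24}.\end{aligned}$$

Since $\gamma\le1/24$ and $8\cdot2^{1/4}<10$, the result follows from (A.1). □

## References

[1] Armitage, D. H. and Gardiner, S. J. (2001) *Classical Potential Theory*. Springer.

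[2] Baernstein, A. and Taylor, B. A. (1976) Spherical rearrangements, subharmonic functions, and \*-functions in $n$-space. *Duke Mathematical Journal*, **43** 245–268.

[3] Berger, J. O. (1975) Minimax estimation of location vectors for a wide class of densities. *Annals of Statistics*, **3** 1318–1328.

[4] Brandwein, A. C. and Strawderman, W. E. (1991) Generalizations of James–Stein estimators under spherical symmetry. *Annals of Statistics*, **19** 1639–1650.

[5] Brandwein, A. C. and Strawderman, W. E. (2012) Stein estimation for spherically symmetric distributions: recent developments. *Statistical Science*, **27** 11–23.

[6] Dembo, A., Kagan, A. and Shepp, L. A. (2001) Remarks on the maximum correlation coefficient. *Bernoulli*, **7** 343–350.

[7] Fourdrinier, D., Kortbi, O. and Strawderman, W. E. (2008) Bayes minimax estimators of the mean of a scale mixture of multivariate normal distributions. *Journal of Multivariate Analysis*, **99** 74–93.

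[8] Fourdrinier, D., Mezoued, F. and Strawderman, W. E. (2012) Bayes minimax estimators of a location vector for densities in the Berger class. *Electronic Journal of Statistics*, **6** 783–809.

[9] Fourdrinier, D., Mezoued, F. and Strawderman, W. E. (2013) Bayes minimax estimation under power priors of location parameters for a wide class of spherically symmetric distributions. *Electronic Journal of Statistics*, **7** 717–741.

[10] Fourdrinier, D. and Strawderman, W. E. (2008) Generalized Bayes minimax estimators of location vectors for spherically symmetric distributions. *Journal of Multivariate Analysis*, **99** 735–750.

[11] Maruyama, Y. (2003) Admissible minimax estimators of a mean vector of scale mixtures of multivariate normal distributions. *Journal of Multivariate Analysis*, **84** 274–283.

[12] Maruyama, Y. and Takemura, A. (2008) Admissibility and minimaxity of generalized Bayes estimators for spherically symmetric family. *Journal of Multivariate Analysis*, **99** 50–73.

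[13] Stein, C. (1981) Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, **9** 1135–1151.
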